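# A Square-Root Limit on the Speedup of Local SGD for Over-Parameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A training set is commonly shuffled once and dealt out evenly to the nodes that train on it. We determine the worst-case training loss of Local SGD in this setting for smooth convex losses that interpolate the data. Suppose there are $m$ samples per node, the batch size is $b$, and the algorithm runs for sufficiently many rounds $R$ of $K$ local steps. We prove that the best stepsizes give the rate

$$\Theta\!\left(\frac{1}{R\,\min\{K,\sqrt{bK},\sqrt m\}}\right),$$

with no logarithmic factors, no dependence on the dimension and no similarity assumption. For $b=1$, $K\le m$ and $T=KR$, this is $\Theta(\sqrt K/T)$. It is the geometric mean of the rates $O(1/T)$ and $O(K/T)$ that Qin, Etesami and Uribe established with and without data similarity. At their stepsize $1/(2L)$, the rate is $\Theta(K/T)$ however large the shards are, so a random partition is then no better than an adversarial one. The lower bounds come from an explicit training set on which gradient noise writes the partition into the model.

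## 1 Introduction

Communication is often the main cost of training a model on several machines. Local SGD, or Federated Averaging, reduces this cost by letting each of $n$ nodes take $K$ stochastic gradient steps between averaging operations (McMahan et al., 2017; Stich, 2019). Its usual competitor, Minibatch SGD, takes one step per round and has error of order $1/R$ after $R$ rounds on smooth convex problems, even without noise. We call the factor by which Local SGD improves on $1/R$ its *speedup*.

Over-parameterized models fit every training sample, which allows SGD to converge with large constant stepsizes (Ma et al., 2018). For convex models of this kind, Qin et al. (2024) proved that Local SGD has error $O(1/T)$ after $T=KR$ iterations if a similarity constant $c$ is positive, and $O(K/T)$ otherwise. These rates correspond to speedups of $K$ and $1$. Their example for the slow rate puts all of the data on one node. In experiments that include an even i.i.d. partition they observe the fast rate, and they suggest that it can generally be expected.

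Neither of their bounds settles the case of an even partition. A random partition makes the nodes statistically identical, so their example does not apply. Yet $c=0$ as soon as some model fits one shard without fitting the others (Proposition 1), which is the usual situation under over-parameterization.

This paper determines how far the $O(K/T)$ bound can be improved for such partitions. With single-sample gradients and $K\le m$, it can be improved by a factor of order $\sqrt K$ and no more.

### 1.1 Related Works

The closest results concern local losses chosen by an adversary. When these share a minimizer, the rate of Local SGD is $\Theta(1/R)$ (Koloskova et al., 2020; Qin et al., 2024; Patel et al., 2024). Patel et al. (2026) give sharper bounds when the local Hessians differ by at most $\tau$. Their lower bound contains the term $\min\{L/R,\tau/\sqrt R\}$ for $L$-smooth losses, so this kind of similarity guarantees no speedup once $R\ge (L/\tau)^2$. Our upper bound shows that a random partition gives a speedup that persists for all large $R$.

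Novoselov et al. (2026) study minimax rates under interpolation when all nodes sample from a common distribution or pool. In our setting each sample stays on one node, and this is the source of the lower bound.

Fixed local datasets have also been studied with other aims. Shamir (2016) uses a random partition for distributed variance reduction in least squares. Lei et al. (2023) bound the generalization error of Local SGD on i.i.d. shards, and Yun et al. (2022) analyze reshuffling within given shards. To our knowledge, no earlier work determines the rate for convex interpolating losses under a random partition.

### 1.2 Contributions and Organization

Our results are the following.

- **A lower bound for all stepsizes.** We construct a training set on which the speedup is $O(\min\{K,\sqrt{bK},\sqrt m\})$. This holds for every even partition and every stepsize schedule in $[0,2/L]$, even if the output is chosen with hindsight (Theorem 3).
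- **A lower bound for large stepsizes.** With $b=1$ and stepsize $1/(2L)$, the speedup can be $O(1)$ for every even partition (Theorem 4).
- **Matching upper bounds.** Under a random even partition, a smaller stepsize with a short warm-up attains the speedup $\Omega(\min\{K,\sqrt{bK},\sqrt m\})$ on every training set (Theorem 1). For large shards the warm-up is unnecessary (Theorem 2).

**Table 1.** Worst-case rates of Local SGD for convex interpolating losses, with $b=1$, $K\le m$ and large $R$.

| Data on the nodes | Stepsize | Rate | Reference |
|---|---|---|---|
| All samples on every node | $1/(2L)$ | $O(1/T)$ | Qin et al. (2024) |
| Adversarial partition | best constant | $\Theta(K/T)$ | Qin et al. (2024); Patel et al. (2024) |
| **Random even partition** | $1/(2L)$ | $\Theta(K/T)$ | **Theorem 4** (lower bound) |
| **Random even partition** | best schedule | $\Theta(\sqrt K/T)$ | **Theorems 1 and 3** |

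Our construction uses the classical correspondence between quadratic energies and electrical networks (Doyle and Snell, 1984), with one-way connections added. The idea of making the iterate record information about the training set appears in generalization lower bounds such as that of Amir et al. (2021). Here the iterate records which samples share a node.

The upper bounds build on the observation of Qin et al. (2024) that averaging subtracts the consensus error from the squared distance to a minimizer. We apply it to the distance from a moving reference point that does not depend on the partition. We also use an earlier iterate as a comparison point, as in Shamir and Zhang (2013).

Section 2 sets up the problem. Section 3 states the upper bounds and then states and proves the lower bounds. Section 4 concludes, and Appendix A proves the upper bounds.

## 2 Problem Formulation

A training set consists of $N=nm$ losses $\ell_1,\dots,\ell_N:\mathbb R^d\to\mathbb R$, where $n\ge2$. Starting from a point $x^0$, the nodes minimize the training loss

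$$f(x)=\frac1N\sum_{j=1}^N\ell_j(x).$$

**Assumption 1 (Convexity and smoothness).** Each $\ell_j$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Interpolation).** Each $\ell_j$ is nonnegative, and there is an $x^*$ with $\|x^0-x^*\|\le D$ and $\ell_j(x^*)=0$ for all $j$.

**Definition 1 (Even partition).** An even partition splits $[N]$ into shards $\Omega_1,\dots,\Omega_n$ of size $m$. Node $i$ has the local loss $f_i=\frac1m\sum_{j\in\Omega_i}\ell_j$. A *random* even partition is drawn uniformly, once, before training.

The similarity constant of Qin et al. (2024) is the largest $c\in[0,1]$ such that

$$\frac1n\sum_{i=1}^n f_i(x_i)\ge c\,f\Big(\frac1n\sum_{i=1}^nx_i\Big)\qquad\text{for all }x_1,\dots,x_n. \tag{1}$$

For $K\ge2$ and stepsize $1/(2L)$, their Theorem 1 bounds the expected loss of a weighted average of the iterates by $2KLD^2/(cKT+2(1-c)T)$. The weights are the same in every round.

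**Proposition 1.** If $c>0$, then every minimizer of any one $f_i$ minimizes $f$.

*Proof.* Let $f_i(x)=0$ and $f(z)=0$. Apply (1) with $x_i=x$ and all other points equal to $z$. This gives $f(z+(x-z)/n)=0$. Repeating this step from $z=x^*$ produces zeros of $f$ that converge to $x$. Hence $f(x)=0$. ∎

For example, least squares with linearly independent feature vectors has $c=0$ under every even partition.

## 3 Convergence of Local SGD

We assume throughout that $R$ is a multiple of $4$.

**Algorithm 1 (Local SGD).** For each round $r=0,\dots,R-1$:

1. Every node $i$ sets $x_i^{r,0}=x^r$.
2. For $t=0,\dots,K-1$, node $i$ draws $b$ indices independently and uniformly from $\Omega_i$. It averages their gradients at $x_i^{r,t}$ to obtain $g_i^{r,t}$ and sets $x_i^{r,t+1}=x_i^{r,t}-\eta_{r,t}\,g_i^{r,t}$.
3. The server sets $x^{r+1}=\frac1n\sum_ix_i^{r,K}$.

We write $\bar x^{r,t}=\frac1n\sum_ix_i^{r,t}$ for $0\le t\le K$. The symbol $\mathbb E_r$ denotes expectation given the partition and all rounds before round $r$. The rates are expressed through

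$$M=\min\{bK,m\},\qquad S=\min\{K,\sqrt M\}.$$

Here $M$ is the largest number of distinct samples that a node can see in one round, and $S$ will be the optimal speedup. For a stepsize $\eta$ we put $a=\eta LK$.

### 3.1 Convergence Rate Analysis

In this subsection the partition is random, and expectations include it. The output is $\hat x=\frac2R\sum_{r=R/2}^{R-1}x^{r+1}$.

**Theorem 1 (Stepsize with warm-up).** Let Assumptions 1 and 2 hold, let $0<\eta\le\frac1{2L}$, and let $R\ge16a\ln a$. Run Algorithm 1 with

$$\eta_{r,t}=\eta\,\min\{1,\ a^{-2}(1+1/a)^r\}. \tag{2}$$

Then

$$\mathbb Ef(\hat x)\le\frac{LD^2}{R}\Big(\frac{36}{a}+104\min\Big\{1,\frac aM\Big\}\Big).$$

In particular, $\eta=\frac{S}{2LK}$ gives $\mathbb Ef(\hat x)\le\dfrac{124\,LD^2}{RS}$.

The schedule (2) equals $\eta$ from round $R/4$ on. For $a\le1$ this is immediate, and for $a>1$ it follows from $\ln(1+1/a)\ge1/(2a)$.

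**Theorem 2 (Constant stepsize).** Let Assumptions 1 and 2 hold, and run Algorithm 1 with a constant stepsize $0<\eta\le\frac1{2L}$. Then

$$\mathbb Ef(\hat x)\le\frac{LD^2}{R}\Big(\frac4a+\frac{48a}{M}+\frac{16a^2}{m}\Big).$$

In particular, if $S^3\le m$, then $\eta=\frac S{2LK}$ gives $\mathbb Ef(\hat x)\le\dfrac{36\,LD^2}{RS}$.

For $b=1$ and $K\le m$, both theorems recommend the stepsize $1/(2L\sqrt K)$. We show next that the term $a/M$, which forces this reduction, cannot be removed.

### 3.2 Lower Bounds for the Convergence Rate of Local SGD

In this subsection the partition is fixed and arbitrary, so the bounds also hold for a random one. We call stepsizes *admissible* if they lie in $[0,2/L]$ and those of each round are chosen when the round starts. The choice may depend on the training set, the partition and all earlier rounds.

**Theorem 3 (All stepsizes).** Let $n\ge2$, let $m,K,b\ge1$, and let $R\ge Nm/M$. There is a training set in dimension $N+3$ that satisfies Assumptions 1 and 2 and has the following property. For every even partition, all admissible stepsizes and every output $\hat x$ in the convex hull of the points $\bar x^{r,t}$,

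$$\mathbb Ef(\hat x)\ \ge\ f(\mathbb E\hat x)\ \ge\ 10^{-5}\,\frac{LD^2}{RS}.$$

The output may be chosen after the run.

**Theorem 4 (Large stepsizes).** Let $n,m,K,b,R$ be as in Theorem 3, and let $0<\eta\le2/L$. There is a training set in dimension $N+3$ that satisfies Assumptions 1 and 2 and has the following property. Take any even partition and any deterministic stepsizes in $[0,2/L]$ that equal $\eta$ in all rounds $r\ge R/4$. Let $\hat x$ be a fixed weighted average of the $\bar x^{r,t}$ with at least half of its weight on rounds $r\ge R/2$. Then

$$\mathbb Ef(\hat x)\ \ge\ 10^{-9}\,\frac{LD^2}{R}\min\Big\{1,\frac aM\Big\}.$$

We have $Nm/M\ge2S^2\ge8S\ln(S/2)$. Hence Theorem 1 applies with $a=S/2$ whenever Theorem 3 does, and we obtain the exact order of the rate.

**Corollary 1.** For $R\ge Nm/M$, the worst-case error of Local SGD with the best admissible stepsizes on a random even partition is

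$$\Theta\!\left(\frac{LD^2}{R\min\{K,\sqrt{bK},\sqrt m\}}\right).$$

In this range, the rate $O(LD^2/T)$ is attainable if and only if $K=O(\min\{b,\sqrt m\})$.

Theorem 4 covers the last iterate, the output of Section 3.1 and the output of Qin et al. (2024). For $b=1$ and $\eta=1/(2L)$ we have $a/M\ge1/2$, so the error is $\Omega(KLD^2/T)$. If every node could sample from the whole of the same training set, then $c=1$, and their theorem would give error at most $2LD^2/T$. Fixing the shards therefore costs a factor of order $K$.

#### The problem instance

Replacing $\ell_j(x)$ by $LD^2\ell_j(x/D)$ and rescaling the stepsizes, we may assume $L=D=1$. Fix a parameter $h\in[\frac1{5\sqrt M},\frac15]$, put $\delta=\frac1{200}$, and define

$$A=\frac{\delta N}{R(1+hM)},\qquad B=\frac A{hM},\qquad G=\frac{\delta n}{Rh},$$

$$C_p=2(A+B)=\frac{2\delta N}{RhM},\qquad C_u=2G,\qquad C_q=\frac1{mh}.$$

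Since $R\ge Nm/M\ge N$, we have $A\le\delta$ and $mh(B+G)\le\frac{\delta Nm}{RM}+\frac{\delta N}R\le2\delta$. In particular,

$$2A\le1,\qquad 2(B+G)\le C_q. \tag{3}$$

Write a point of $\mathbb R^{N+3}$ as

$$x=\big(w,\ \sqrt{C_p}\,p,\ \sqrt{C_u}\,u,\ \sqrt{C_q}\,q_1,\dots,\sqrt{C_q}\,q_N\big),$$

and call $w,p,u,q_1,\dots,q_N$ its *potentials*. With $(s)_+=\max\{s,0\}$, the losses are

$$\ell_j(x)=\frac A2(w-p)^2\,\mathbf 1\{j=1\}+\frac B2(p-q_j)_+^2+\frac G2(q_j-u)^2. \tag{4}$$

The initial point has $w=1$ and all other potentials zero. Assumption 2 holds with $x^*=0$. Given a partition, we number the nodes so that $1\in\Omega_1$.

The instance can be read as an electrical network in which $w$ holds one unit of charge. Drawing sample 1 sends a pulse into $p$. The samples drawn next in that round absorb the pulse into their own coordinates $q_j$, and the hinge prevents it from flowing back. These samples all belong to $\Omega_1$, so the model comes to record which samples share a node with sample 1.

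The loss becomes small only when charge leaves these coordinates. Charge can pass to other shards only through what $p$ and $u$ hold at the moment of averaging. The following lemmas show that this amount is small for all stepsizes.

Let $\mathcal X$ be the compact convex set of points whose potentials lie in $[0,1]$ and satisfy

$$w+C_pp+C_uu+C_q\sum_{j=1}^Nq_j=1. \tag{5}$$

**Lemma 1.** The losses (4) satisfy Assumption 1 with $L=1$. For stepsizes in $[0,2]$, all local and averaged iterates lie in $\mathcal X$.

*Proof.* Each $\ell_j$ is convex, continuously differentiable and piecewise quadratic. On each piece, its second derivative in a direction $\dot x$ with potentials $\dot w,\dot p,\dot u,\dot q$ is at most

$$A(\dot w-\dot p)^2+B(\dot p-\dot q_j)^2+G(\dot q_j-\dot u)^2\le2A\dot w^2+2(A+B)\dot p^2+2(B+G)\dot q_j^2+2G\dot u^2.$$

By (3), this is at most $\|\dot x\|^2$, which proves smoothness.

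A gradient step on $\ell_j$ with stepsize $\eta$ changes only the following potentials:

$$\begin{aligned}
w'&=w-\eta A(w-p)\mathbf 1\{j=1\},\\
p'&=p+\frac\eta{C_p}\big[A(w-p)\mathbf 1\{j=1\}-B(p-q_j)_+\big],\\
q_j'&=q_j+\frac\eta{C_q}\big[B(p-q_j)_+-G(q_j-u)\big],\\
u'&=u+\frac\eta2(q_j-u).
\end{aligned} \tag{6}$$

These updates preserve (5). For $\eta\le2$, (3) and the definition of $C_p$ show that each new potential is a convex combination of old ones. The step therefore maps $\mathcal X$ into itself. A minibatch step is the average of $b$ such steps from the same point, and the server also takes an average. Since $x^0\in\mathcal X$ and $\mathcal X$ is convex, the claim follows. ∎

Let $\bar q=\frac1m\sum_{j\in\Omega_1}q_j$. The charge in the coordinates that only node 1 updates is the linear function

$$P(x)=w+C_q\sum_{j\in\Omega_1}q_j=w+\frac{\bar q}h.$$

We have $P(x^0)=1$. By (5), $\bar q\le h$ everywhere on $\mathcal X$.

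**Lemma 2.** For all admissible stepsizes and every output $\hat x$ allowed in Theorem 3, $\mathbb EP(\hat x)\ge0.9$.

*Proof.* Fix a round $r$, and let $p^t,u^t$ be the potentials of $x_1^{r,t}$. Nodes $2,\dots,n$ do not change $P$, while node 1 preserves $P+C_pp+C_uu$. Therefore

$$P(x^r)-P(\bar x^{r,t})=\frac{C_p(p^t-p^0)+C_u(u^t-u^0)}{n}. \tag{7}$$

*The potential $u$.* By (6), a step on sample $j$ gives

$$(u'-u^0)_+\le\Big(1-\frac\eta2\Big)(u-u^0)_++\frac\eta2q_j.$$

The mean of $q_j$ over $j\in\Omega_1$ is at most $h$. The resulting bound in expectation also holds for a minibatch step, by convexity of $(\cdot)_+$. The stepsizes of the round are fixed under $\mathbb E_r$, so induction on $t$ gives

$$\mathbb E_r(u^K-u^0)_+\le h. \tag{8}$$

*The potential $p$.* Let $\beta\ge2h$ be a level fixed at the start of the round. If $q_j\le2h$, then $(p-q_j)_+\ge(p-\beta)_+$. Since $w-p\le1$ and $\eta B\le C_p$, a step on sample $j$ gives

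$$(p'-\beta)_+\le\Big(1-\frac{\eta B}{C_p}\mathbf 1\{q_j\le2h\}\Big)(p-\beta)_++\frac{\eta A}{C_p}\mathbf 1\{j=1\}.$$

Because $\bar q\le h$, at least half of the indices in $\Omega_1$ satisfy $q_j\le2h$. Average over $j\in\Omega_1$, use $A=hMB$, and pass to minibatches by convexity. With $\alpha_t=\eta_{r,t}B/(2C_p)\in[0,1]$, we obtain

$$\mathbb E_r(p^{t+1}-\beta)_+\le(1-\alpha_t)\,\mathbb E_r(p^t-\beta)_++\alpha_t\,\frac{2hM}m. \tag{9}$$

Take $\beta=p^0+2h$. Then (9) gives $\mathbb E_r(p^K-\beta)_+\le2hM/m$.

Let $\mathcal E$ be the event that sample 1 is drawn during the round. Its probability is at most $\min\{1,bK/m\}=M/m$, and $p^K\le p^0$ outside $\mathcal E$. Hence $(p^K-p^0)_+\le2h\mathbf 1_{\mathcal E}+(p^K-\beta)_+$, and

$$\mathbb E_r(p^K-p^0)_+\le\frac{4hM}m. \tag{10}$$

*Summing over rounds.* By (7), (8) and (10),

$$\mathbb E\big(P(x^r)-P(x^{r+1})\big)_+\le\frac{4hMC_p}{N}+\frac{hC_u}n=\frac{10\delta}R.$$

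For an unfinished round we use only that the potentials lie in $[0,1]$. Since $Nh\ge2m/(5\sqrt M)\ge2/5$, the right side of (7) is always at most

$$\frac{C_p+C_u}n\le\frac{4\delta m}{RhM}\le\frac{4\delta}{Nh}\le10\delta.$$

Every $\bar x^{r,t}$, and hence every point $\hat x$ of their convex hull, therefore satisfies

$$1-P(\hat x)\le10\delta+\sum_{r=0}^{R-1}\big(P(x^r)-P(x^{r+1})\big)_+.$$

The right side has expectation at most $20\delta=0.1$. ∎

**Lemma 3.** If $z\in\mathcal X$ has first coordinate $w$ and $P(z)\ge0.9$, then

$$f(z)\ge\frac1{800R}\Big[\frac{(w-h)_+^2}{1+hM}+h\,(0.8-w)_+^2\Big].$$

*Proof.* Let $\tilde q$ be the mean of $q_j$ over $j\notin\Omega_1$. By (5), $(n-1)\tilde q/h\le1-P(z)$, so $\tilde q\le0.1h$. Also $\bar q\ge h(0.9-w)$. Thus $\bar q-\tilde q\ge h(0.8-w)$.

The mean of all the $q_j$ is at most $h$, so Jensen's inequality gives

$$f(z)\ge\frac A{2N}(w-p)^2+\frac B2(p-h)_+^2+\frac G{2n}\big[(\bar q-u)^2+(n-1)(\tilde q-u)^2\big].$$

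We have $B\ge A/N$ and $(w-h)_+\le|w-p|+(p-h)_+$. The first two terms therefore sum to at least $\frac A{4N}(w-h)_+^2$. The last term is at least $\frac G{4n}(\bar q-\tilde q)^2$. Substituting the values of $A$ and $G$ completes the proof. ∎

**Proof of Theorem 3.** The first inequality is Jensen's. For the second, take $h=1/(5\sqrt M)$ and $z=\mathbb E\hat x$. Lemmas 1 and 2 give $z\in\mathcal X$ and $P(z)\ge0.9$. Since $h\le0.2$ and $h(1+hM)\le1$, Lemma 3 gives

$$f(z)\ge\frac h{800R}\big[(w-0.2)_+^2+(0.8-w)_+^2\big]\ge\frac{0.18\,h}{800R}=\frac{4.5\cdot10^{-5}}{R\sqrt M}. \tag{11}$$

This holds for all values of the parameters, and it proves the theorem when $S=\sqrt M$.

When $S=K$, a standard example suffices. Suppose that all stepsizes are at most $\eta$, where $2\eta T\ge1$. Give every sample the loss $w^2/(4\eta T)$ and start at $w=1$. All iterates have $w\ge(1-\frac1{2T})^T\ge\frac12$, so

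$$f(\mathbb E\hat x)\ge\frac1{16\eta T}. \tag{12}$$

With $\eta=2$ this is $1/(32RK)$. ∎

**Proof of Theorem 4.** Put $h=\min\{10^{-2},\,10^{-4}a/M\}$. It suffices to find an instance with $f(\mathbb E\hat x)\ge10^{-5}h/R$. If $h\le1/\sqrt M$, the instance used for (11) has this property.

Otherwise we use (4) with this value of $h$. In this case $m\ge M>10^4$ and $1+hM\le2hM\le a/5000$. We show that most of the charge leaves $w$ before round $R/2$.

First, every local iterate satisfies $\mathbb E(p-2h)_+\le2hM/m$. This holds initially. Node 1 preserves it by (9) with $\beta=2h$, because the stepsizes are deterministic. The other nodes never increase $p$, and averaging preserves the bound by convexity. Hence $\mathbb Ep\le4h$ at all times.

Now let $r\ge R/4$, and let $w^t$ be the first coordinate of $x_1^{r,t}$. By (6),

$$\mathbb Ew^{t+1}-4h\le\Big(1-\frac{\eta A}m\Big)(\mathbb Ew^t-4h).$$

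The other nodes do not change $w$. The quantity $\omega_{r,t}=(\mathbb Ew(\bar x^{r,t})-4h)_+$ therefore satisfies $\omega_{r,t}\le\omega_{r,0}$ and $\omega_{r,K}\le(1-\gamma)\omega_{r,0}$, where

$$\gamma=\frac{1-(1-\eta A/m)^K}n\ge\frac1{2n}\min\Big\{1,\frac{aA}m\Big\}.$$

Consequently,

$$\frac{\gamma R}4\ge\min\Big\{\frac R{8n},\ \frac{a\delta}{8(1+hM)}\Big\}\ge3.$$

For $r\ge R/2$ it follows that $\mathbb Ew(\bar x^{r,t})\le4h+e^{-3}<0.1$. The point $z=\mathbb E\hat x$ thus has first coordinate at most $0.55$. Lemmas 1–3 give $f(z)\ge h/(12800R)$. ∎

**Remark 1 (The whole dependence on the stepsize).** Let $1\le a\le K/2$ and $R\ge\max\{Nm/M,16a\ln a\}$. Theorem 1, Theorem 4 and (12) show that the schedule (2) has worst-case error

$$\Theta\Big(\frac{LD^2}R\Big(\frac1a+\min\Big\{1,\frac aM\Big\}\Big)\Big).$$

Within this range, the speedup grows until $a$ is of order $\sqrt M$ and falls back to a constant when $a$ reaches $M$.

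**Remark 2 (Independent samples).** The same rates hold for the training loss when every node draws its $m$ samples independently from one distribution. The upper bounds follow because, given the unordered sample, the partition is uniform.

For the lower bounds, let each sample choose its coordinate $q_j$ uniformly among $10N^2$ coordinates. Independently, let it carry the first term of (4) with probability $1/N$. With probability at least $0.95/e>1/3$, the chosen coordinates are distinct and exactly one sample carries that term. The training set is then (4), up to relabeling and unused coordinates. The bounds on $\mathbb Ef(\hat x)$ therefore lose at most a factor of $3$.

**Remark 3 (The hinge is needed).** For quadratic losses and deterministic stepsizes, the mean iterate given the partition follows Algorithm 1 with exact local gradients. The proof of Theorem 1 applies to that algorithm with no noise term, and so with $M=m$. The bound on $f(\mathbb E\hat x)$ in Theorem 3 therefore cannot come from quadratic losses when $bK\ll\min\{K^2,m\}$.

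## 4 Conclusion

For convex over-parameterized models on evenly partitioned data, the optimal worst-case speedup of Local SGD is $\Theta(\min\{K,\sqrt{bK},\sqrt m\})$ once $R\ge Nm/M$. A random partition thus gives a lasting advantage over Minibatch SGD without a similarity assumption. It gives the full $O(1/T)$ rate only when the number of local steps is at most of the order of both the batch size and the square root of the shard size. These are worst-case statements, so they are consistent with the faster convergence that Qin et al. (2024) observe on their datasets.

We have not determined the rate for $R<Nm/M$, or whether the warm-up is needed when $S^3>m$. The lower bounds concern plain averaging and sampling with replacement. Server momentum, control variates and reshuffling within shards would need a separate analysis.

## A Proof of Theorems

Throughout the appendix, round $r$ uses a single deterministic stepsize $0<\eta_r\le\eta\le\frac1{2L}$, and $\eta_r=\eta$ for $r\ge R/2$. Put $\lambda_r=K\eta_r$. Define the mean local loss, the consensus error and the noise level of round $r$ by

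$$F_r=\frac1{nK}\sum_{i=1}^n\sum_{t=0}^{K-1}\mathbb Ef_i(x_i^{r,t}),\qquad V_r=\frac1n\sum_{i=1}^n\mathbb E\|x_i^{r,K}-x^{r+1}\|^2,\qquad \nu_r=\frac{4L\eta_r}b\lambda_rF_r.$$

When the round is fixed, we write $x_i^t$ for $x_i^{r,t}$.

### A.1 Preliminary Propositions

We use the following standard facts. A nonnegative $L$-smooth function $\ell$ satisfies $\|\nabla\ell\|^2\le2L\ell$. A minibatch gradient $g$ of node $i$ at a point $x$ therefore satisfies

$$\mathbb E\|g\|^2\le2Lf_i(x),\qquad \sigma_i^2(x):=\mathbb E\|g-\nabla f_i(x)\|^2\le\frac{2L}bf_i(x), \tag{13}$$

where the expectations are over the minibatch. If $y$ is deterministic, the variance formula for sampling without replacement gives

$$\mathbb E\|\nabla f_i(y)-\nabla f(y)\|^2\le\frac1{mN}\sum_{j=1}^N\|\nabla\ell_j(y)\|^2\le\frac{2L}mf(y). \tag{14}$$

This is our only use of the randomness of the partition. Finally, for points $x_i$ with mean $\bar x$ and any $z$,

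$$\frac1n\sum_i\|x_i-z\|^2=\|\bar x-z\|^2+\frac1n\sum_i\|x_i-\bar x\|^2. \tag{15}$$

The next proposition is the basic estimate of Qin et al. (2024).

**Proposition 2.** We have $\sum_r(\lambda_rF_r+V_r)\le D^2$. Consequently, $\sum_r\nu_r\le\min\{2,4a/M\}D^2$.

*Proof.* By convexity and (13), a local step from $x$ to $x'$ satisfies

$$\mathbb E\|x'-x^*\|^2\le\|x-x^*\|^2-2\eta_rf_i(x)+2L\eta_r^2f_i(x)\le\|x-x^*\|^2-\eta_rf_i(x).$$

Sum over a round, average over the nodes and apply (15). This gives

$$\mathbb E\|x^{r+1}-x^*\|^2+V_r+\lambda_rF_r\le\mathbb E\|x^r-x^*\|^2,$$

which telescopes. The second claim follows because $4L\eta/b=4a/(bK)$ is at most both $2$ and $4a/M$. ∎

Averaging controls the consensus error only at the end of a round. The next lemma shows that each node has an iterate with small loss that is close to its last iterate.

**Lemma 4.** Fix a round $r$. There are random points $v_1,\dots,v_n$ such that

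$$\frac1n\sum_i\mathbb Ef_i(v_i)\le F_r,\qquad\frac1n\sum_i\mathbb E\|x_i^K-v_i\|^2\le\nu_r, \tag{16}$$

and, for every deterministic $y$,

$$\mathbb E\|x^{r+1}-y\|^2+V_r\le\mathbb E\|x^r-y\|^2-2\lambda_r\Big(\frac1n\sum_i\mathbb Ef_i(v_i)-f(y)\Big)+\nu_r. \tag{17}$$

*Proof.* We start from a standard one-step bound (cf. Dekel et al., 2012). Consider a local step from $x$ to $x'$, and a point $z$ determined before the step. Convexity and smoothness give, in expectation over the minibatch,

$$\mathbb E\|x'-z\|^2\le\|x-z\|^2-2\eta_r(f_i(x)-f_i(z))+\eta_r^2\|\nabla f_i(x)\|^2+\eta_r^2\sigma_i^2(x),$$

$$\mathbb Ef_i(x')\le f_i(x)-\frac{\eta_r}2\|\nabla f_i(x)\|^2+\frac{\eta_r}2\sigma_i^2(x).$$

Add $2\eta_r$ times the second inequality to the first and use (13):

$$\mathbb E\|x'-z\|^2\le\|x-z\|^2-2\eta_r\big(\mathbb Ef_i(x')-f_i(z)\big)+\frac{4L\eta_r^2}bf_i(x). \tag{18}$$

Let $t_i$ be the first minimizer of $\mathbb E_rf_i(x_i^t)$ over $0\le t\le K$, and put $v_i=x_i^{t_i}$. The index $t_i$ is determined at the start of the round. The first bound in (16) is immediate.

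For the second, sum (18) over $t=t_i,\dots,K-1$ with $z=v_i$. The initial distance is zero, and every difference $\mathbb E_rf_i(x_i^{t+1})-\mathbb E_rf_i(v_i)$ is nonnegative. Hence

$$\mathbb E_r\|x_i^K-v_i\|^2\le\frac{4L\eta_r^2}b\sum_{t=0}^{K-1}\mathbb E_rf_i(x_i^t).$$

Averaging over the nodes and taking expectations gives the claim.

For (17), sum (18) over the whole round with $z=y$, and use $\mathbb E_rf_i(x_i^{t+1})\ge\mathbb E_rf_i(v_i)$. Then average over the nodes, take expectations and apply (15). ∎

**Lemma 5.** The output $\hat x=\frac2R\sum_{r\ge R/2}x^{r+1}$ satisfies

$$\mathbb Ef(\hat x)\le\frac{4L}R\Big(\frac{D^2}a+\sum_r(V_r+\nu_r)\Big).$$

*Proof.* By smoothness and Young's inequality,

$$f_i(x)\le f_i(v)+\frac1{2L}\|\nabla f_i(v)\|^2+L\|x-v\|^2\le2f_i(v)+L\|x-v\|^2.$$

Take $x=x^{r+1}$ and $v=v_i$. Then (16) gives $\mathbb Ef(x^{r+1})\le2F_r+2L(V_r+\nu_r)$. Proposition 2 gives $\sum_{r\ge R/2}F_r\le D^2/(\eta K)=LD^2/a$. Jensen's inequality completes the proof. ∎

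It remains to improve the bound $\sum_rV_r\le D^2$ of Proposition 2.

### A.2 Proof of Theorem 1

We compare Local SGD with the proximal point method on $f$:

$$y^0=x^0,\qquad y^{r+1}=\arg\min_y\Big\{f(y)+\frac1{2\lambda_r}\|y-y^r\|^2\Big\}.$$

This sequence is deterministic. With $g=\nabla f(y^{r+1})$, we have $y^r=y^{r+1}+\lambda_rg$. Convexity then gives

$$\lambda_r\|g\|^2\le f(y^r)-f(y^{r+1}). \tag{19}$$

It also gives $\|y^r-x^*\|^2\ge\|y^{r+1}-x^*\|^2+2\lambda_rf(y^{r+1})$, so that

$$\sum_r\lambda_rf(y^{r+1})\le\frac{D^2}2. \tag{20}$$

**Lemma 6.** For every round $r$,

$$\mathbb E\|x^{r+1}-y^{r+1}\|^2+\frac{V_r}2\le\mathbb E\|x^r-y^r\|^2+4\lambda_r\big(f(y^r)-f(y^{r+1})\big)+\frac{6L\lambda_r^2}mf(y^{r+1})+2\nu_r.$$

*Proof.* Write $\lambda=\lambda_r$, $x^+=x^{r+1}$, $y^+=y^{r+1}$ and $g_i=\nabla f_i(y^+)$. The $g_i$ have mean $g$. By (14) and (15),

$$\Gamma:=\frac1n\sum_i\mathbb E\|g_i\|^2\le\|g\|^2+\frac{2L}mf(y^+).$$

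Convexity gives $f_i(v_i)\ge f_i(y^+)+\langle g_i,v_i-y^+\rangle$. Split

$$v_i-y^+=(x^+-y^+)+(x_i^K-x^+)+(v_i-x_i^K)$$

and apply Young's inequality to the last two parts:

$$-2\lambda f_i(v_i)\le-2\lambda f_i(y^+)-2\lambda\langle g_i,x^+-y^+\rangle+3\lambda^2\|g_i\|^2+\frac12\|x_i^K-x^+\|^2+\|v_i-x_i^K\|^2.$$

Insert this into (17) with $y=y^r$, and use (16):

$$\mathbb E\|x^+-y^r\|^2+\frac{V_r}2\le\mathbb E\|x^r-y^r\|^2+2\lambda\big(f(y^r)-f(y^+)\big)-2\lambda\,\mathbb E\langle g,x^+-y^+\rangle+3\lambda^2\Gamma+2\nu_r.$$

On the left side,

$$\|x^+-y^r\|^2=\|x^+-y^+\|^2-2\lambda\langle g,x^+-y^+\rangle+\lambda^2\|g\|^2,$$

so the inner products cancel. By (19), the remaining gradient terms satisfy

$$3\lambda^2\Gamma-\lambda^2\|g\|^2\le2\lambda\big(f(y^r)-f(y^+)\big)+\frac{6L\lambda^2}mf(y^+).$$

This proves the lemma. ∎

The schedule (2) has $\lambda_0\le1/(aL)$ and $\lambda_r-\lambda_{r-1}\le\lambda_{r-1}/a$. Summation by parts, the bound $f(y^0)\le LD^2/2$ and (20) give

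$$\sum_r\lambda_r\big(f(y^r)-f(y^{r+1})\big)\le\lambda_0f(y^0)+\frac1a\sum_{r\ge1}\lambda_{r-1}f(y^r)\le\frac{D^2}a.$$

Now sum Lemma 6 over all rounds. Using $x^0=y^0$, $L\lambda_r\le a$ and (20), we get

$$\sum_rV_r\le\Big(\frac8a+\frac{6a}m\Big)D^2+4\sum_r\nu_r.$$

By Proposition 2 and $m\ge M$, it follows that

$$\sum_r(V_r+\nu_r)\le\Big(\frac8a+\frac{26a}M\Big)D^2.$$

Proposition 2 also bounds the same sum by $3D^2$. Substituting the smaller of the two bounds into Lemma 5 proves the first claim. For $a=S/2$, we use $S^2\le M$ to obtain $72/S+52S/M\le124/S$. ∎

### A.3 Proof of Theorem 2

Here the reference sequence is gradient descent on $f$ from $x^0$ with stepsize $\eta$. Index its iterates as $y^{r,t}$, with $y^{r+1,0}=y^{r,K}$. The one-step estimate in Proposition 2 gives $\eta\sum_r\sum_{t<K}f(y^{r,t})\le D^2$.

Fix a round, write $y^t=y^{r,t}$, and define

$$d_i^t=-\eta\sum_{s<t}\big(\nabla f_i(y^s)-\nabla f(y^s)\big),\qquad z_i^t=y^t+d_i^t.$$

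Then $\sum_id_i^t=0$ and $z_i^{t+1}=z_i^t-\eta\nabla f_i(y^t)$. By the Cauchy–Schwarz inequality and (14), for all $t\le K$,

$$\mathbb E\|d_i^t\|^2\le U_r:=\frac{2a\eta}m\sum_{s<K}f(y^s),\qquad\text{where}\quad\sum_rU_r\le\frac{2a}mD^2.$$

Let $\Delta=\nabla f_i(x_i^t)-\nabla f_i(y^t)$. Convexity and smoothness give $\langle\Delta,x_i^t-y^t\rangle\ge\|\Delta\|^2/L$. Young's inequality gives $2\langle\Delta,d_i^t\rangle\le\|\Delta\|^2/L+L\|d_i^t\|^2$. Since $\eta\le1/L$, we have, in expectation over the current minibatch,

$$\begin{aligned}
\mathbb E\|x_i^{t+1}-z_i^{t+1}\|^2&=\|x_i^t-z_i^t\|^2-2\eta\langle\Delta,x_i^t-y^t-d_i^t\rangle+\eta^2\|\Delta\|^2+\eta^2\sigma_i^2(x_i^t)\\
&\le\|x_i^t-z_i^t\|^2+\eta L\|d_i^t\|^2+\eta^2\sigma_i^2(x_i^t).
\end{aligned}$$

Sum over the round, average over the nodes and use (13):

$$\frac1n\sum_i\mathbb E\|x_i^K-z_i^K\|^2\le\mathbb E\|x^r-y^{r,0}\|^2+aU_r+\frac{\nu_r}2.$$

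By (15), the left side equals

$$\mathbb E\|x^{r+1}-y^{r,K}\|^2+\frac1n\sum_i\mathbb E\|x_i^K-x^{r+1}-d_i^K\|^2.$$

The last term is at least $V_r/2-U_r$. Telescoping over the rounds therefore gives

$$\sum_rV_r\le2(1+a)\sum_rU_r+\sum_r\nu_r.$$

Together with Proposition 2, this yields

$$\sum_r(V_r+\nu_r)\le\Big(\frac{12a}M+\frac{4a^2}m\Big)D^2.$$

Lemma 5 now proves the first claim. For $a=S/2$ and $S^3\le m$, the three terms of the bound are at most $8/S$, $24/S$ and $4/S$, which proves the second. ∎
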